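# Levels versus Grading Terms in Modular Translations of Argument Systems into Propositional $Log_A\mathbf G$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehab and Ismail encode an argument system with $k$ non-monotonic rules in the graded logic $Log_A\mathbf G$ using $2^k-1$ levels of telescoping and $\Theta(k2^k)$ grading terms. Their translation is modular: base facts are copied unchanged, and nothing else depends on them. We determine how far a modular translation can be improved, for finite propositional theories under the free valuation. We exhibit a system of $k$ non-monotonic rules over classical logic with the following property. If a consistency-preserving modular translation with $m$ grading terms reaches a complete belief space within $n$ levels whenever one exists, then $nm^2=\Omega(2^k/\sqrt k)$. The bound is unconditional, and allows auxiliary atoms, nesting, and arbitrary fusion operators. For systems over classical logic whose length is polynomial in $k$, we construct translations that match it up to polynomial factors in $k$ along the whole trade-off. In particular, $n$ and $m$ can be reduced simultaneously to $2^{k/3+O(\log k)}$, and the constant $1/3$ is optimal. The same trade-off holds for default logic.

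## 1 Introduction

Non-monotonic formalisms are usually compared by translating one into another. A translation is most informative when it is *modular*, so that the rules are translated once and the facts are simply added to the result. The target logic must then do the reasoning itself, and nothing is recompiled when a fact is learned. Imielinski [7] used modularity to separate default logic [14] from circumscription [13]. Gottlob [6] showed that default logic has no modular translation into autoepistemic logic under his notion of faithfulness, and Janhunen [9] classified non-monotonic logics by polynomial, faithful and modular translations. Differences in size have been studied too, typically under complexity-theoretic assumptions [3].

Ehab and Ismail [4] propose the graded logic $Log_A\mathbf G$ [8] as a common target for such translations. Conclusions in $Log_A\mathbf G$ come in levels, each obtained from its predecessor by an operation called telescoping. To encode one of Lin and Shoham's argument systems [12], they copy the base facts and devote a level to every non-empty set of non-monotonic rules. With $k$ such rules, this takes $2^k-1$ levels and $\Theta(k2^k)$ grading terms. Exponentially many levels are needed to display exponentially many belief spaces. This does not explain why a reasoner should have to wait so long for the *first* complete belief space, or for the only one.

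In this paper, we show that an exponential cost is inherent in modular translation, and we find its exponent. We consider finite propositional theories under the free valuation, and argument systems that contain classical logic and otherwise have length polynomial in $k$. Let $m$ be the number of grading terms, and let $n$ be the level by which a complete belief space is guaranteed to appear. In the worst case, the best possible trade-off is
$$n\cdot m^2=2^{k\pm O(\log k)},$$
for $m$ ranging from a polynomial in $k$ up to $2^{k/2}$. Thus, with polynomially many grading terms, the number of levels in [4] can be improved by at most a polynomial factor. With polynomially many levels, about $2^{k/2}$ grading terms are necessary and sufficient. We know of no earlier lower bound of this kind for $Log_A\mathbf G$.

The lower bound is a fooling-set argument in the style of communication complexity [11]. It rests on a restricted form of the rule *Or* [10] that we prove for telescoping. The upper bound uses a known way of replacing negation by counting, familiar from Berkowitz's slice functions [2]. The closest query model is that of Amireddy, Jayasurya and Sarma [1], whose decision trees ask monotone questions. When these are unrestricted, $O(k)$ questions decide any property of a formula in $k$ atoms, so their characterization does not give our bound. What matters here is that the questions asked by telescoping have short witnesses.

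Section 2 recalls $Log_A\mathbf G$, and Section 3 recalls argument systems. Section 4 proves the lower bounds and constructs the matching translation. Section 5 concludes. We use the definitions of [4], but none of its theorems.

## 2 $Log_A\mathbf G$

### 2.1 Syntax and Semantics

Terms are built from propositional atoms and $true$ by the Boolean connectives and by forming $\mathbf G(\phi,d)$, which says that $\phi$ has grade $d$. Grades are rational numbers with their usual order. We write $false$ for $\neg true$. A *theory* $\mathbb T$ is a finite set of terms. Its *grading terms* are its distinct subterms of the form $\mathbf G(\phi,d)$. In measuring length, an atom counts as one symbol.

Terms denote elements of a Boolean algebra, and $\mathbf G$ denotes a function $\mathfrak g$. We use the *free valuation*, which makes no identifications beyond those forced by logic. Working from the inside out, assign a new propositional variable to each grading term of $\mathbb T$. Two grading terms receive the same variable exactly when their grades are equal and their first arguments are equivalent. The algebra is freely generated by the atoms, these *grading variables*, and one spare variable. The spare variable is the value of $\mathfrak g$ on all remaining arguments, and it never enters the computations below.

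Consistency and entailment are therefore classical, and we identify terms with the propositions they denote. We say that $\mathbf G(p,d)$ *grades* $p$. A *grading chain* of $p$ is a non-empty sequence in which each member grades the next and the last grades $p$. The filter $F(X)$ is the set of consequences of $X$.

### 2.2 Telescoping

Fix a consistent top theory $\Theta$ and fusion operators $\otimes,\oplus$. The following spells out Definitions 2.8–2.11 of [4]. As in Example 2.1 there, the inconsistency of a kernel is classical, and a proposition that does not survive is not supported.

**Definition 2.1.** *Level $j$* is the filter $B_j=F(\Theta\cup A_j)$, where $A_0=\varnothing$ and the *accepted set* $A_{j+1}$ is obtained as follows.

1. *Extraction.* Let $Q$ consist of $B_j$ and the propositions graded by members of $B_j$. A *contender* is a member of $Q$ graded by a member of $Q$. Its *fused grade* is obtained by applying $\otimes$ along its grading chains in $Q$, and $\oplus$ across them. Let $H(p)$ be the set of contenders other than $p$ whose fused grade is at least that of $p$.
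2. *Survival.* A *kernel* is a minimal inconsistent subset of $Q$. A contender $p$ is *defeated* if it belongs to a kernel contained in $F(\Theta)\cup H(p)\cup\{p\}$. All other members of $Q$ *survive*.
3. *Support.* Let $S_0=\varnothing$. Let $S_{i+1}$ be the set of surviving contenders that have a grading chain of survivors whose first member is in $F(\Theta\cup S_i)$. Then $A_{j+1}=\bigcup_i S_i$.

**Observation 2.1.** *A contender $p$ is defeated if and only if there is a set $Y\subseteq H(p)$ such that*

- *(a) $Y\cup\{\neg p\}$ is consistent, and*
- *(b) $\Theta\cup Y\cup\{p\}$ is inconsistent.*

*Proof.* Suppose that the kernel $X$ defeats $p$, and put $Y=X\setminus(F(\Theta)\cup\{p\})$. Then (b) holds. Since $X\setminus\{p\}$ is consistent and entails $\neg p$, so does (a).

Conversely, given $Y$, let $\chi=\neg(p\wedge\bigwedge Y)$. By (b), $\chi\in F(\Theta)\subseteq Q$. By (a), $Y\cup\{\chi\}$ is consistent. Hence the inconsistent set $Y\cup\{\chi,p\}$ includes a kernel containing $p$, and this kernel defeats $p$. ∎

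We call such a $Y$ a *witness against $p$*.

**Example 2.1.** Let $\Theta=\{\neg b,\mathbf G(a,1),\mathbf G(b,1)\}$. Then $\{b\}$ is a witness against the unrelated atom $a$, through the kernel $\{a,b,\neg(a\wedge b)\}$. The same pattern occurs at level 1 of Example 4.2 of [4], but there the unrelated proposition is retained. ∎

We therefore consider two readings of defeat. The *absolute rule* is the definition as written. The *relative rule*, which retains $a$ in this example, replaces (a) in the definition of a witness by

- (a′) $\Theta\cup Y\cup\{\neg p\}$ is consistent.

Every relative witness is an absolute witness. The trade-off will be proved under both rules.

**Observation 2.2.** *Under either rule, every level is consistent.*

*Proof.* Otherwise, take a minimal $X\subseteq A_{j+1}$ with $\Theta\cup X$ inconsistent. It is non-empty. If $p\in X$ has least fused grade, then $X\setminus\{p\}$ is a relative witness against $p$, a contradiction. ∎

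## 3 Argument Systems

An argument system [12] consists of base facts, monotonic rules $A_1,\dots,A_r\to B$, and non-monotonic rules $A_1,\dots,A_r\Rightarrow B$. An *argument* is a derivation tree with base facts at its leaves and no formula repeated along a branch. An *argument structure* is a set of arguments that contains the base facts, is closed under subtrees and under forming arguments by monotonic rules, and never supports both $\phi$ and $\neg\phi$. The roots of its arguments form its *belief space*.

Let $L$ be a propositional language over finitely many *base atoms*, and let $Cn$ denote classical consequence in $L$.

**Definition 3.1.** A *classical argument system* $R$ consists of the base fact $true$, all classically valid monotonic rules over $L$, finitely many further monotonic rules, called *proper*, and finitely many non-monotonic rules. It comes with a finite list of formulas called *issues*. Its *length* is the total length of its proper rules, non-monotonic rules and issues. For $W\in L$, the system $R+W$ has the additional base fact $W$. A belief space is *complete* if it contains each issue or its negation.

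For a set $Z$ of non-monotonic rules, let $E_Z(W)$ be the closure of $\{true,W\}$ under the monotonic rules and the rules in $Z$.

**Observation 3.1.** *Every consistent $E_Z(W)$ is a belief space of $R+W$. Conversely, every belief space $E$ is consistent and equals $E_Z(W)$, where $Z$ is the set of non-monotonic rules whose conclusion is in $E$.*

*Proof.* Given arguments for the premises of a rule, either its conclusion is the root of one of their subtrees, or the rule forms a new argument. Hence the arguments that use only monotonic rules and rules in $Z$ support exactly $E_Z(W)$. They form an argument structure if this set is consistent.

For the same reason, a belief space $E$ is closed under the monotonic rules, so it is classically consistent. It is trivially closed under the stated $Z$. Every non-monotonic rule used in its argument structure belongs to $Z$, by closure under subtrees. Thus $E=E_Z(W)$. ∎

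The following two systems will give the lower bounds.

**Example 3.1.** Let $k\ge2$, and let the base atoms be $x_1,\dots,x_k,z$. Both systems have the non-monotonic rules
$$true\Rightarrow x_1,\quad\dots,\quad true\Rightarrow x_k.$$

- $R_k$ has no proper rules, and its issues are $x_1,\dots,x_k,z$.
- $R'_k$ has the proper rules $z\to false$ and $\neg z\to false$, and its issues are $x_1,\dots,x_k$.

A *block* is a set $Z\subseteq\{1,\dots,k\}$ of size $\lfloor k/2\rfloor$. The number of blocks is
$$N=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt k).$$
Put $x_Z=\bigwedge_{i\in Z}x_i\wedge\bigwedge_{i\notin Z}\neg x_i$. The two models of $x_Z$ are said to lie *in* the block $Z$.

Suppose that every model of $W$ lies in a block. In either system, each belief space has the form $Cn(\{W\}\cup\{x_i:i\in I\})$. Its models are the models of $W$ in the blocks that include $I$. No block includes another, so a single block is selected by taking $I$ to be that block. It follows that the complete belief spaces are the sets $Cn(W\wedge x_Z)$, where

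- for $R_k+W$, the block $Z$ contains exactly one model of $W$;
- for $R'_k+W$, the block $Z$ contains two models of $W$. ∎

## 4 Modular Translations into $Log_A\mathbf G$

In [4, Definition 4.2], base facts enter the theory unchanged, and the rest of the theory does not depend on them. We keep this feature and leave everything else free.

**Definition 4.1.** A *modular translation* is a theory $\mathbb T$, together with fusion operators, such that $\mathbb T\cup\{W\}$ is consistent for every consistent $W\in L$. We write $\mathbb T^j(W)$ for the set of $L$-formulas in level $j$ of $\mathbb T\cup\{W\}$, and $A_j(W)$ for the accepted set of that level. On $W$, the translation *reaches* a set $E\subseteq L$ *by level $n$* if $E\subseteq\mathbb T^j(W)$ for some $j\le n$.

The theory may use any auxiliary atoms, any nesting, and any amount of ungraded material. Reaching demands only inclusion, as in [4, Theorem 4.1], and places no condition on the other levels. Requiring consequences to hold under all valuations would only make reaching harder.

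### 4.1 Lower Bounds

Fix a modular translation $\mathbb T$ with $m$ grading terms. Let $\Gamma$ be its set of grading variables, and $\Lambda$ the set of propositions they grade. Both have at most $m$ members. All contenders belong to $\Lambda$, so the increasing sequence $S_i$ of Definition 2.1 is constant from $S_m$ on.

The idea is that telescoping learns little about $W$ at each step. We write down what it learns.

**Definition 4.2.** The *$n$-record* of a consistent $W$ lists, for each step from level $j$ to level $j+1$ with $j<n$:

1. the set $B_j\cap(\Gamma\cup\Lambda)$;
2. for each $p\in\Lambda$, either the first witness against $p$ in some fixed order, or a mark saying that $p$ is not a defeated contender;
3. the sets $\Gamma\cap F(\mathbb T\cup\{W\}\cup S_i)$ for $0\le i<m$.

**Observation 4.1.** *There are at most $2^{2nm(m+1)}$ different $n$-records.*

*Proof.* The first item takes at most $2m$ bits, and the third at most $m^2$. A witness against $p$ is a subset of $\Lambda\setminus\{p\}$, so the second item has at most $2^{m-1}+1\le2^m$ values for each $p$. ∎

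**Lemma 4.1.** *Let consistent formulas $W_1,W_2$ have the same $n$-record. Suppose that either*

- *the absolute rule is used and $W_1\models W\models W_1\vee W_2$; or*
- *the relative rule is used and $W=W_1\vee W_2$.*

*Then $A_j(W)=A_j(W_1)=A_j(W_2)$ for all $j\le n$.*

*Proof.* In both cases $W_1\models W\models W_1\vee W_2$. This gives the following for every set $X$ of propositions and every proposition $q$, including $false$.

> (∗) If $\mathbb T\cup\{W_1\}\cup X$ and $\mathbb T\cup\{W_2\}\cup X$ agree on whether they entail $q$, then $\mathbb T\cup\{W\}\cup X$ agrees with them.

Indeed, entailment transfers by cases, and a countermodel for $W_1$ is a countermodel for $W$.

We use induction on $j$. All three accepted sets are empty at level 0. Suppose that they agree at level $j<n$.

*Extraction.* By item 1 and (∗), the set $B_j\cap(\Gamma\cup\Lambda)$ is the same in the three runs. It determines $Q\cap(\Gamma\cup\Lambda)$, and hence the contenders, their chains, their fused grades and the sets $H(p)$.

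*Survival.* Suppose that $p$ is defeated for $W_1$ and $W_2$. The recorded set $Y$ is a witness for both. Conditions (b) and (a′) transfer to $W$ by (∗), and (a) does not involve the facts. So $p$ is defeated for $W$.

Conversely, let $Y$ be a witness against $p$ for $W$. Under the absolute rule, it is a witness for $W_1$, because $W_1\models W$. Under the relative rule, (b) holds for both $W_1$ and $W_2$, while a model establishing (a′) for $W$ satisfies one of them. So $p$ is defeated for one of them, and by item 2 for both.

*Support.* The three runs now have the same surviving contenders and the same surviving chains. Induction on $i$, using item 3 and (∗), shows that they have the same $S_i$ for $i\le m$. Thus they have the same $A_{j+1}=S_m$. ∎

We now apply the lemma to the systems of Example 3.1.

**Theorem 4.1.** *Use the absolute rule, and let $\mathbb T$ be a modular translation with $m$ grading terms. Suppose that, whenever $R_k+W$ has exactly one complete belief space, $\mathbb T$ reaches it on $W$ by level $n$. Then*
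$$2nm(m+1)\ \ge\ \binom{k}{\lfloor k/2\rfloor}.$$

*Proof.* For a non-empty set $y$ of blocks, let $W_y=\bigvee_{Z\in y}x_Z$. We claim that these formulas have pairwise different $n$-records.

Suppose that $y\ne y'$ have the same record, and assume without loss of generality that some block $Z$ is in $y'\setminus y$. Put
$$W=W_y\vee(x_Z\wedge z).$$
Then $W_y\models W\models W_y\vee W_{y'}$. By Example 3.1, $R_k+W$ has exactly one complete belief space, and it contains $x_Z$. Hence $x_Z\in\mathbb T^j(W)$ for some $j\le n$.

By Lemma 4.1, $A_j(W)=A_j(W_y)$. Since $W_y\models W$, it follows that $x_Z\in\mathbb T^j(W_y)$. But $W_y\models\neg x_Z$, contradicting Observation 2.2.

This proves the claim, so $2^N-1\le2^{2nm(m+1)}$. As $N\ge2$, we have $2^N-1>2^{N-1}$, and the bound follows. ∎

The failure does not require long facts. If $nm\ge1$ and the bound is violated, the proof can be run on any $2nm(m+1)+1$ blocks. The translation then fails on a disjunction of $O(nm^2)$ conjunctions of literals.

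The next theorem covers both rules. Its hypothesis also concerns facts with several complete belief spaces.

**Theorem 4.2.** *Use either rule, and let $\mathbb T$ be a modular translation with $m$ grading terms. Suppose that, whenever $R'_k+W$ has a complete belief space, $\mathbb T$ reaches at least one on $W$ by level $n$. Then*
$$2nm(m+1)+n+1\ \ge\ \binom{k}{\lfloor k/2\rfloor}.$$

*Proof.* For any set $y$ of blocks, let
$$V_y=\bigvee_{Z\in y}(x_Z\wedge z)\ \vee\ \bigvee_{Z\notin y}(x_Z\wedge\neg z),$$
where $Z$ ranges over blocks. Extend the $n$-record of $V_y$ by $n+1$ bits saying, for each $j\le n$, whether $z\in\mathbb T^j(V_y)$. It suffices to show that the $2^N$ extended records are different.

Suppose that $y\neq y'$ have the same extended record, and put $W=V_y\vee V_{y'}$. The complete belief spaces of $R'_k+W$ are the sets $Cn(x_Z)$ with $Z$ in exactly one of $y,y'$. Hence $x_Z\in\mathbb T^j(W)$ for some such $Z$ and some $j\le n$. Assume that $Z\in y\setminus y'$.

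Both $V_y$ and $V_{y'}$ entail $W$, so Lemma 4.1 puts $x_Z$ in both $\mathbb T^j(V_y)$ and $\mathbb T^j(V_{y'})$. The first set therefore contains $z$. The second contains $\neg z$ and, being consistent, does not contain $z$. The added bits differ, a contradiction. ∎

**Corollary 4.1.** *Let $\mathbb T$ be a modular translation with $m$ grading terms, and let $D$ consist of the defaults $true:x_i\,/\,x_i$ for $1\le i\le k$.*

1. *Theorem 4.1 holds with the extensions of $(D\cup\{true:\neg z/false\},\{W\})$ in place of complete belief spaces.*
2. *Theorem 4.2 holds with the extensions of $(D\cup\{z:true/false,\ \neg z:true/false\},\{W\})$ in place of complete belief spaces.*
3. *Use the absolute rule. Suppose that, for all consistent $W$, we have $\neg z\in\mathbb T^n(W)$ exactly when $\neg z$ follows from the circumscription of all base atoms in $W$. Then $2nm(m+1)\ge N$.*

*Proof.* For the formulas $W$ used above, the extensions of $(D,\{W\})$ are the consistent sets $Cn(W\wedge x_Z)$. The extra default in (1) eliminates exactly those that do not contain $z$. The extra defaults in (2) eliminate exactly those that contain $z$ or $\neg z$. No new extension arises, since extensions of consistent facts are consistent [14]. Both proofs therefore apply unchanged.

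For (3), take $y,y',Z,W$ as in the proof of Theorem 4.1. All minimal models of $W_y$ and of $W_{y'}$ satisfy $\neg z$. The three runs have the same $A_n$, and $W\models W_y\vee W_{y'}$, so $\neg z\in\mathbb T^n(W)$. But the model of $x_Z\wedge z$ is a minimal model of $W$. The records are thus again pairwise different. ∎

### 4.2 A Matching Translation

A level has only $m$ grading terms to accept or reject, so the factor $m^2$ might look like slack in the counting. We show that it is not. Roughly, one level can ask $m$ questions at once, each about $m$ sets of rules.

We describe the translation in terms of a machine that questions the facts.

**Definition 4.3.** A *query machine* with parameters $h,q,v\ge1$ has state set $\{0,1\}^h$, an initial state, and a transition function
$$\delta:\{0,1\}^h\times\{\text{yes},\text{no}\}^q\to\{0,1\}^h.$$
Each state $\sigma$ has an *output* $out(\sigma)\in L$ and formulas $\psi(\sigma,i,u)\in L$, for $1\le i\le q$ and $u\in\{0,1\}^v$. On input $W$, the $i$th component of the *answer* $\alpha(\sigma)$ is yes exactly when
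$$W\wedge out(\sigma)\models\psi(\sigma,i,u)\quad\text{for some }u.$$
There is also a *blank* state, whose output is $true$ and whose formulas $\psi$ are all $false$.

In the *run* on $W$, the state $\sigma_1$ is blank, $\sigma_2$ is the initial state, and $\sigma_{j+1}=\delta(\sigma_j,\alpha(\sigma_{j-1}))$ for $j\ge2$. Thus answers arrive one step late.

The *cost* of the machine is the total size of Boolean circuits that compute $\delta$ and that evaluate $out(\sigma)$ and $\psi(\sigma,i,u)$, given $\sigma,i,u$ and an assignment to the base atoms.

**Lemma 4.2.** *For every query machine of cost $c$ there is a theory $\mathbb T$ with no nested grading, with grades in $\{1,2,3,4\}$, with $O(h+q+v)$ grading terms, and of length $O(c+h+v+q\log(q+1))$, that has the following property. Let $\otimes=sum$ and $\oplus=max$, and use either rule. If $W\wedge out(\sigma_j)$ is consistent for all $j\geq 1$, then*
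$$\mathbb T^0(W)=Cn(W),\qquad \mathbb T^j(W)=Cn(W\wedge out(\sigma_j))\quad(j\ge1).$$

*Proof.* We use three kinds of new atoms.

The *registers* are $s_{f,0},s_{f,1}$ for $1\le f\le h$, and $a_1,\dots,a_q$. The *code* of $\sigma\in\{0,1\}^h$ is the set $\{s_{f,\sigma(f)}:1\le f\le h\}$. The code of the blank state is empty. The state registers *show* a state when exactly the members of its code are true. The register $a_i$ is read as the answer no when true, and yes when false.

The *selectors* are $\lceil\log_2(q+1)\rceil+v$ atoms that spell a number $i$ and a string $u$. Let $\langle i\rangle$ be the conjunction of selector literals that spells $i$.

The *defined atoms* name the gates of circuits, and are fixed by one equivalence per gate, as in [15]. They include the following.

- The atom $ok$ is false exactly when the registers show a state $\sigma$ and the base atoms falsify $out(\sigma)$.
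- The atom $o$ is true exactly when the registers show a state $\sigma$, the selectors spell $(i,u)$ with $1\le i\le q$, and the base atoms satisfy $\psi(\sigma,i,u)$.
- For a state register $s$, the atom $\theta_s$ is true exactly when the registers show a state and $s$ is in the code of its successor. The successor of the blank state is the initial state. Other successors are computed by $\delta$ from the answer registers.

For $1\le i\le q$, define the *probe* $p_i=\neg(\langle i\rangle\wedge o)$, and put $\theta_{a_i}=p_i$. The theory $\mathbb T$ consists of the gate equivalences, the atom $ok$, and the terms
$$\begin{array}{ll}
\mathbf G(r,1),\quad \mathbf G(\neg r,3),\quad \theta_r\supset\mathbf G(r,4)&\text{for each register }r,\\
\mathbf G(e,2),\quad\mathbf G(\neg e,2)&\text{for each selector }e,\\
\mathbf G(p_i,2)&\text{for }1\le i\le q.
\end{array}$$
The size bounds are immediate.

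Let $\Theta=\mathbb T\cup\{W\}$. The variable $\mathbf G(r,4)$ occurs only in the displayed implication, and accepted propositions contain no grading variables. So a level contains $\mathbf G(r,4)$ if and only if it contains $\theta_r$.

For $j\ge1$, let $U_j=\{r:\theta_r\in B_{j-1}\}$. We prove by induction that the state registers in $U_j$ form the code of $\sigma_j$, and that, for $j\ge2$, $a_i\in U_j$ exactly when the $i$th answer of $\sigma_{j-1}$ is no. We compute $\mathbb T^j(W)$ along the way.

**Base case.** Every model of $W$ extends to a model of $\Theta$ in which all registers and grading variables are true. The registers then show no state, so every $\theta_s$ is false. Hence $\mathbb T^0(W)=Cn(W)$, and $U_1$ contains no state register.

**Induction step.** Assume the claim for $j$, and write $U=U_j$ and $\sigma=\sigma_j$. In the step that produces level $j$, the contenders and their fused grades are as follows.

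| Contenders | Fused grade |
|---|---|
| registers in $U$ | 4 |
| negated registers | 3 |
| selector literals and probes | 2 |
| registers outside $U$ | 1 |

Choose a set $U'\subseteq U$, a model $\mu$ of $W\wedge out(\sigma)$, and selector values $(i,u)$. Let $M(U',\mu,i,u)$ be the assignment that extends these choices by making exactly the registers in $U'$ true, making all grading variables true, and evaluating the gates. All non-blank codes have the same size, so its registers show $\sigma$, the blank state, or no state. It is therefore a model of $\Theta$. Moreover, it satisfies $o$ only if $\mu\models\psi(\sigma,i,u)$.

We now go through the contenders. In each case we either give a relative witness or show that there is no absolute witness, so both rules are covered.

1. *A register $r\in U$ and its negation.* Since $H(r)\subseteq U$ and $\Theta\cup U$ is consistent, $r$ survives. The set $\{r\}$ is a relative witness against $\neg r$.
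2. *A register $r\notin U$ and its negation.* The set $\{\neg r\}$ is a relative witness against $r$. If $Y\subseteq H(\neg r)$ is consistent, then $M(Y\cap U,\mu,i,u)$ satisfies $\Theta\cup Y\cup\{\neg r\}$. So $\neg r$ survives.
3. *A selector literal.* Its complement forms a relative witness against it.
4. *A probe $p_i$ whose answer at $\sigma$ is yes.* Choose $u$ with $W\wedge out(\sigma)\models\psi(\sigma,i,u)$. Let $Y$ consist of $U$, the negations of the other registers, and the selector literals spelling $(i,u)$. Then $\Theta\cup Y$ is consistent. It entails $W\wedge out(\sigma)$, hence $o$, and hence $\neg p_i$. So $Y$ is a relative witness against $p_i$.
5. *A probe $p_i$ whose answer at $\sigma$ is no.* Let $Y\subseteq H(p_i)$ satisfy (a). Since $\neg p_i$ entails $\langle i\rangle$, the selector literals of $Y$ agree with some values $(i,u)$. Choose a model $\mu$ of $W\wedge out(\sigma)\wedge\neg\psi(\sigma,i,u)$. Then $M(Y\cap U,\mu,i,u)$ falsifies $o$ and so satisfies every probe. It is a model of $\Theta\cup Y\cup\{p_i\}$, so (b) fails and $p_i$ survives.

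Every surviving contender is graded by a member of $\mathbb T$ that is not itself a contender, and is therefore supported. So $A_j$ consists of $U$, the negations of the other registers, and the probes whose answer is no.

The assignments $M(U,\mu,0,u)$ satisfy $\Theta\cup A_j$, and this set entails $W\wedge out(\sigma)$. Hence $\mathbb T^j(W)=Cn(W\wedge out(\sigma))$.

If the $i$th answer is yes, take $u$ as in case 4. Then $M(U,\mu,i,u)$ falsifies $p_i$ and satisfies all other probes, so $p_i\notin B_j$. Thus $a_i\in U_{j+1}$ exactly when that answer is no. Finally, $A_j$ fixes all registers, and with them every $\theta_s$. By the induction hypothesis, the true $\theta_s$ give the code of $\sigma_{j+1}$. ∎

It remains to program the machine. Let $R$ be a classical argument system of length $\ell\ge2$. For a set $Z$ of its non-monotonic rules, consider two conditions on $W$.

- $Pos_Z$: the set $E_Z(W)$ contains the conclusion of every rule in $Z$, and contains each issue or its negation.
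- $Neg_Z$: the set $E_Z(W)$ contains $false$, or contains the conclusion of some non-monotonic rule outside $Z$.

Call $Z$ *good* if $Pos_Z$ holds and $Neg_Z$ fails. By Observation 3.1, the map $Z\mapsto E_Z(W)$ is a bijection from the good sets to the complete belief spaces.

Default logic fits the same pattern. Take a finite set of defaults $\alpha:\beta/\gamma$ of total length $\ell$. Let $E_Z(W)$ be the closure of $W$ under classical consequence and the rules $\alpha\to\gamma$ of the defaults in $Z$. Let $Pos_Z$ say that $\neg\beta\in E_Z(W)$ for every default outside $Z$, and let $Neg_Z$ say that $\neg\beta\in E_Z(W)$ for some default in $Z$. By Reiter's fixed-point definition, the same map is a bijection from the good sets to the extensions.

**Lemma 4.3.** *In both settings, each of the conditions $Pos_Z$, $Neg_Z$ and "$\gamma\in E_Z(W)$", for the conclusion $\gamma$ of a proper rule, non-monotonic rule or default, is equivalent to*
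$$W\models\phi_u\ \text{ for some }u\in\{0,1\}^w.$$
*Here $w=O(\ell\log\ell)$, and $\phi_u$ is independent of $W$ and computable from the condition and $u$ in time polynomial in $\ell$.*

*Proof.* Consider a sequence of distinct rules, each proper or in $Z$. Let $\alpha_i$ be the conjunction of the premises of the $i$th rule, and let $\gamma_1,\dots,\gamma_r$ be the conclusions. For a formula $\chi$, form
$$\bigwedge_{i\le r}\big(\gamma_1\wedge\dots\wedge\gamma_{i-1}\supset\alpha_i\big)\ \wedge\ \big(\gamma_1\wedge\dots\wedge\gamma_r\supset\chi\big).$$
If $W$ entails this formula, the rules apply in turn, and $\chi\in E_Z(W)$. Conversely, apply unused rules for as long as one is applicable. The resulting sequence satisfies $E_Z(W)=Cn(W\wedge\gamma_1\wedge\dots\wedge\gamma_r)$, so $W$ entails its formula whenever $\chi\in E_Z(W)$.

A sequence takes $O(\ell\log\ell)$ bits. Each condition says that some $\chi$ from a fixed list belongs to $E_Z(W)$. For $Pos_Z$, the list consists of conjunctions, one for each choice of signs for the issues. In every case $O(\ell)$ further bits specify $\chi$. Malformed strings receive the formula $false$. ∎

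We call $u$ a *certificate*.

**Theorem 4.3.** *Let $R$ be a classical argument system of length $\ell\ge2$ with $k\ge1$ non-monotonic rules, and let $t$ be an integer with $0\le t\le k/2$. There is a modular translation $\mathbb T$ with $O(2^t\ell\log\ell)$ grading terms and length $2^t\ell^{O(1)}$ such that, under either rule and for every consistent $W$:*

1. *every $\mathbb T^j(W)$ is either $Cn(W)$ or a complete belief space of $R+W$;*
2. *if $R+W$ has at least $e$ complete belief spaces, then $e$ different ones occur as $\mathbb T^j(W)$ with $j=O\big((t+1)(2^{k-2t}+e)\big)$.*

*The translation uses four grades, no nesting, and the operators $sum$ and $max$. The same holds for the extensions of $k$ propositional defaults of total length $\ell$, each with one justification.*

*Proof.* Put $b=2^t$. Write each set $Z$ as a $k$-bit string. Its first $k-2t$ bits name its *batch*, the next $t$ bits its *group*, and the last $t$ bits its position. Each batch has $b$ groups of $b$ sets.

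The machine asks two kinds of questions about a group.

- (Q1) Does $Neg$ hold for at least $g$ members of the group?
- (Q2) In a given interval of the group, is there a set $Z$ such that $Pos_Z$ holds and $Neg$ holds for at least $g$ members of the group other than $Z$?

Suppose that $g$ is the exact number of members satisfying $Neg$. Then the last clause of (Q2) says precisely that $Neg_Z$ fails. So (Q2) asks whether the interval contains a good set.

Both questions have the form required by Definition 4.3. The string $u$ gives a flag and a certificate of $Neg$ for each member of the group. For (Q2), it also gives $Z$ and a certificate of $Pos_Z$. If the flags and $Z$ meet the requirements of the question, $\psi$ is the conjunction of the formulas of the flagged certificates and, for (Q2), of the certificate of $Pos_Z$. Otherwise $\psi$ is $false$. This is correct because $W$ is consistent, and entails a conjunction exactly when it entails each conjunct.

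The machine processes the batches in order, as follows.

1. For all $b$ groups in parallel, find the number of members satisfying $Neg$ by binary search with (Q1). This takes $t+1$ rounds of questions.
2. Using these counts and (Q2), ask each group whether it contains a good set later than the last one output (any good set, if none has been output). If no group does, go to the next batch. Otherwise, find the first such set $Z$ in the first such group by binary search, in $t$ further rounds.
3. In one round, ask which of the at most $\ell$ conclusions listed in Lemma 4.3 belong to $E_Z(W)$. Output their conjunction for one step, and return to step 2.

At all other steps the output is $true$, and after the last batch the machine idles. A round takes two steps, one to ask and one to wait. The conjunction in step 3 axiomatizes $E_Z(W)$ together with $W$, and this set is consistent. Every good set is output once. Each batch and each output accounts for $O(t+1)$ steps, which gives the bound in (2).

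The state stores $O(b)$ counters of $t+1$ bits, and $O(\ell)$ other bits. Thus
$$h=O(b(t+1)+\ell),\qquad q=\max(b,\ell),\qquad v=O(b\ell\log\ell).$$
Since $t\le k\le\ell$, their sum is $O(b\ell\log\ell)$. Each counter and each certificate is handled by a circuit of size $\ell^{O(1)}$. Counting flags, selecting the counter of a given group, and finding the first positive answer take $b\ell^{O(1)}$ gates. The cost is therefore $b\ell^{O(1)}$.

Lemma 4.2 now gives the theory. It preserves consistency because $\mathbb T^0(W)=Cn(W)$. ∎

**Corollary 4.2.** *Consider $R_k$ under the absolute rule, or $R'_k$ under either rule. Let $n(m)$ be the least $n$ for which some modular translation with at most $m$ grading terms reaches a complete belief space by level $n$ whenever one exists. There is a constant $C$ such that, for $Ck\log k\le m\le2^{k/2}$,*
$$\Omega\!\left(\frac{2^k}{\sqrt k\,m^2}\right)\ \le\ n(m)\ \le\ O\!\left(\frac{2^k\,k^3\log^2k}{m^2}\right).$$
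*Moreover, $\min_m\max(m,n(m))=2^{k/3\pm O(\log k)}$.*

*Proof.* The lower bounds follow from Theorems 4.1 and 4.2. Both systems have length $O(k)$, so Theorem 4.3 uses at most $C2^tk\log k$ grading terms for some $C\geq 1$. For the first upper bound, take $e=1$ and the largest $t$ for which this number is at most $m$. For the second, take $t=\lfloor k/3\rfloor$. ∎

The number of grading terms never exceeds the length of a theory, and the theories of Theorem 4.3 have length $2^tk^{O(1)}$ here. So the trade-off remains tight, up to polynomial factors in $k$, when size is measured by total length. By Corollary 4.1, it is equally tight for default logic.

## 5 Conclusion

We have determined, up to polynomial factors, the worst-case cost of modularly translating classical argument systems and default theories of polynomial length into propositional $Log_A\mathbf G$ under the free valuation. To reach one complete belief space, the number of levels times the square of the number of grading terms must be about $2^k$, and this much suffices. The two quantities, each about $2^k$ in the translation of Ehab and Ismail, can thus be reduced together to about $2^{k/3}$ and no further. Nested grading and other fusion operators cannot improve the exponent, since the lower bound allows them and the construction does without them.

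The lower bounds use the fact that $W$ enters the theory once and unchanged. They do not cover translations that rewrite the facts or make several renamed copies of them. It remains open how the trade-off depends on the number of copies allowed.
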